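\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\E{\mathbb{E}}
\renewcommand*\P{\mathbb{P}}
\newcommand*\Q{\mathbb{Q}}
\newcommand*\R{\mathbb{R}}
\newcommand*\Z{\mathbb{Z}}
\newcommand*\ep{\varepsilon}
\newcommand*\om{\omega}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Cp}{Cap}

\begin{document}

\title[A reverse concentration inequality at typical slopes]{A reverse concentration inequality at typical slopes for height functions perturbed by a regular i.i.d.\ potential}
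\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider graph homomorphisms from a box of side $2n$ in $\Z^m$ to $\Z$, weighted by a random potential that depends only on the height. The potential is i.i.d.\ and bounded, has finite Fisher information, and may be arbitrarily weak. In every dimension we show that the surface deviates somewhere by more than $t\le cn$ from any given profile with annealed probability at least $ce^{-Ct^2/n}$. This holds for planar boundary values whose slope avoids a set of arbitrarily small measure, which may depend on $n$ and $t$. Hence an annealed concentration inequality for this model cannot improve on the form of the Azuma--Hoeffding bound. In particular, for $m\ge2$ it cannot have the volume-order exponent that Krieger asked about.
\end{abstract}

\maketitle

\section{Introduction}\label{s_intro}

Random surfaces usually become stiffer as the dimension $m$ of their domain grows. For uniform graph homomorphisms from $\Z^m$ to $\Z$ with flat boundary values, the variance of the height is linear in the system size for $m=1$, logarithmic for $m=2$ \cite{DHLRR22}, and bounded for large $m$ \cite{Pel17}. The same trend appears under disorder that is independent from site to site \cite{DHP23,DEHP24}. Tilted surfaces are less well understood; see \cite{OS25} for delocalization in two dimensions and \cite{AGP26} for rigidity in higher dimensions, both for related models.

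This note concerns the model of Krieger, Menz and Tassy \cite{KMT21}. Every edge of the target graph $\Z$ carries a random number, and a homomorphism is weighted according to the numbers on the edges that it uses (Definition~\ref{d_meas}). Krieger \cite{Kri21} applied the martingale method of Cohn, Elkies and Propp \cite{CEP96} to this model. On a domain $R$ of diameter of order $n$, that method aims at an annealed bound of the form
\begin{equation}\label{e_azuma}
 \operatorname{Prob}\Bigl(\max_{v\in R}|h(v)-Eh(v)|>t\Bigr)\le 2|R|\,e^{-ct^2/n}.
\end{equation}
The exponent does not improve with $m$. Krieger attributes this to the Azuma--Hoeffding inequality, which is applied along a single path. He asks for a quantitative bound with an exponent of order $n^m$ \cite[Remark~9]{Kri21}, as in the large deviations principles for unperturbed models \cite{She05,LT20}.

Our main result, Theorem~\ref{thm_tail}, shows that the one-dimensional exponent is forced by the model. To put it in context, recall two estimates for a simple random walk $(S_k)$. For $1\le t\le n/2$,
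\[
 P\Bigl(\max_{k\le n}|S_k|>t\Bigr)\ge ce^{-Ct^2/n}
 \qquad\text{and}\qquad
 P\Bigl(\max_{k\le n}|S_k|\le t\Bigr)\le Ce^{-cn/t^2}.
\]
We prove analogues of both for tilted surfaces in every dimension. They hold for every bounded i.i.d.\ potential with finite Fisher information, and for all slopes outside a small set that may depend on the scale. The first (Theorem~\ref{thm_tail}) reverses \eqref{e_azuma} for $t\le cn$, and allows any deterministic centering. The second (Theorem~\ref{thm_tube}) says that no choice of boundary values can keep the surface much closer than $\sqrt n$ to a plane of such a slope. We know of no earlier lower bound on the fluctuations of this model for $m\ge2$. We do not prove matching upper bounds.

We now outline the strategy. A tilted surface uses only about $n$ values of the potential $\om$. Replacing $\om_k$ by $\om_k+fk$ therefore changes probabilities by a factor of roughly $e^{Cf^2n^3}$, and it exerts an upward force of order $f$ at every site. An elastic membrane would rise by $t=fn^2$, which suggests the bound $e^{-Ct^2/n}$. The difficulty is to prove that the surface does rise. At $t=\sqrt n$ the expected gain in free energy is only of order $n^{m-1}$, far below the precision of the variational principle of \cite{KMT21}.

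Instead we apply the same force in a much larger domain, of size about $1/f$, where crude counting shows that it lifts the surface almost to the maximal pyramid. If boxes of size $n$ could resist the force at many slopes, then we could slice the pyramid down with planes of those slopes at a small cost in probability. This contradiction gives Proposition~\ref{p_resp}. The large domain might contain rare stretches of potential that block the slicing. We avoid them by repeating a single stretch periodically.

Several ingredients have precedents. Perturbing the disorder to bound fluctuations from below is a standard device \cite{AW90,Cha19}. Caputo, Martinelli and Toninelli \cite{CMT12} lower a curved ceiling cap by cap in order to bound mixing times, starting from known fluctuation estimates; we run such an argument in the opposite direction. Measuring the set of slopes of touching planes is the idea behind the Alexandrov--Bakelman--Pucci estimate, used in homogenization in \cite{AS14}.

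Section~\ref{s_defs} sets up the model, and Section~\ref{s_proof} states and proves the results. Appendix~\ref{app_shift} contains a calculation with densities. Appendix~\ref{app_q} treats centerings that depend on the potential.

\section{Definitions}\label{s_defs}

Fix $m\ge1$. Subsets $R\subset\Z^m$ carry the nearest-neighbor graph structure, with edge set $E(R)$. The boundary $\partial R$ consists of the points of $R$ that have a neighbor outside $R$. The parity of a vertex is the parity of the sum of its coordinates. We write $\|\cdot\|$ for the maximum norm of a function over its domain, and set
\[
 R_n:=\{x\in\Z^m:|x|_\infty\le n\},\qquad D_N:=\{x\in\Z^m:|x|_1\le N\}.
\]

\begin{definition}[Height function]
A \emph{height function} on a finite connected set $R$ is a map $h:R\to\Z$ such that $h(x)$ has the parity of $x$ and $|h(x)-h(y)|=1$ for adjacent $x,y$. Let $M(R)$ be the set of height functions, and $M(R;g)$ the set of those equal to $g$ on $\partial R$. We only consider boundary values $g$ for which $M(R;g)$ is nonempty.
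\end{definition}

A \emph{potential} is a real sequence $w=(w_k)_{k\in\Z}$, where $w_k$ is attached to the edge $\{k,k+1\}$. Its shifts are $(\tau_aw)_k:=w_{k+a}$. The linear potential is denoted by $\iota$, so that $\iota_k=k$.

\begin{assumption}[Random potential]\label{a_om}
The variables $(\om_k)_{k\in\Z}$ are i.i.d.\ under $\P$, with density $\psi^2$. The function $\psi\ge0$ is absolutely continuous on $\R$, has compact support, and satisfies $\kappa:=\|\psi'\|_{L^2}<\infty$.
\end{assumption}

The Fisher information of this law is $4\kappa^2$. An example is the density $\beta^{-1}\cos^2(\pi y/2\beta)$ on $[-\beta,\beta]$, for any $\beta>0$. After subtracting the mean, which does not affect the model, these potentials satisfy \cite[Assumption~4]{Kri21}. Uniform and Bernoulli laws do not satisfy Assumption~\ref{a_om}.

\begin{definition}[Quenched and annealed measures]\label{d_meas}
Let $\mu_{R,g}(\cdot,w)$ be the probability measure on $M(R;g)$ with weights proportional to $\exp H_R(h,w)$, where
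\[
 H_R(h,w):=\sum_{\{x,y\}\in E(R)}w_{h(x)\wedge h(y)}.
\]
The annealed measure is $\mu_{R,g}\circ\P:=\E[\mu_{R,g}(\cdot,\om)]$.
\end{definition}

Three properties follow directly from the definition.
\begin{itemize}
\item Adding a constant to $w$ does not change the measures.
\item If $z\in\Z^m$ and $a\in\Z$ are even, then $h\mapsto h(z+\cdot)-a$ maps the model on $z+R$ with potential $w$ to the model on $R$ with potential $\tau_aw$.
\item (Markov property.) Let $B\subset R$ be a box. Given the values of $h$ off $B\setminus\partial B$, the law of $h|_B$ is $\mu_{B,h|_{\partial B}}(\cdot,w)$.
\end{itemize}

\begin{definition}[Planar boundary values]
For a slope $s\in[-1,1]^m$ let $\ell_s(x):=s\cdot x$, and let $g_s(x)$ be the largest integer that has the parity of $x$ and is at most $\ell_s(x)$. We abbreviate $\mu_{n,s}:=\mu_{R_n,g_s}$.
\end{definition}

Note that $\ell_s-2<g_s\le\ell_s$. For adjacent $x,y$, the integer $g_s(x)-1$ has the parity of $y$ and is at most $\ell_s(y)$, so $g_s(y)\ge g_s(x)-1$. Hence $g_s$ is a height function.

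\begin{definition}[Tube probability]
The largest probability with which boundary values can hold the surface near the plane $\ell_s$ is
\[
 T_{r,t}(w,s):=\max_g\ \mu_{R_r,g}\bigl(\|h-\ell_s\|\le t,\,w\bigr).
\]
\end{definition}

This is a Borel function of $(w,s)$. It is nondecreasing in $t$, and by the Markov property it is nonincreasing in $r$. Only boundary values with $|g|\le mr+t$ contribute. So for $t\le r$ it depends on $w$ only through the values in the window
\[
 W_r:=\{k\in\Z:|k|\le(m+2)r\}.
\]

\section{The reverse concentration inequality}\label{s_proof}

In the following two theorems the constants depend only on $m$, $\psi$ and $\delta$.

\begin{theorem}\label{thm_tail}
Let $\om$ satisfy Assumption~\ref{a_om} and let $\delta>0$. There are $c,C>0$ with the following property. For every $n\ge C$ and $0<t\le cn$ there is a set $X\subset[-1,1]^m$ with $\Leb(X)\le\delta$ such that, for all $s\in[-1,1]^m\setminus X$ and all deterministic $u:R_n\to\R$,
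\[
 \mu_{n,s}\circ\P\Bigl(\max_{v\in R_n}|h(v)-u(v)|>t\Bigr)\ge c\,e^{-Ct^2/n}.
\]
\end{theorem}

\begin{theorem}\label{thm_tube}
Let $\om$ satisfy Assumption~\ref{a_om} and let $\delta>0$. There are $c,C>0$ with the following property. For every $t\ge1$ there is a set $X\subset[-1,1]^m$ with $\Leb(X)\le\delta$ such that, for all $s\in[-1,1]^m\setminus X$ and all $n\ge Ct^2$,
\[
 \P\Bigl(T_{n,t}(\om,s)>e^{-cn^m/t^2}\Bigr)\le e^{-cn/t^2}.
\]
In particular, $\mu_{n,s}\circ\P(\|h-\ell_s\|\le t)\le2e^{-cn/t^2}$.
\end{theorem}

The exceptional sets may vary with the scale. For a fixed slope we obtain the following.

\begin{corollary}\label{cor_ae}
Let $m\ge2$ and let $\om$ satisfy Assumption~\ref{a_om}. Almost every $s\in[-1,1]^m$ has these two properties.
\begin{enumerate}
\item[(a)] For every $\ep>0$, almost surely
\[
 \mu_{n,s}\Bigl(\|h-\ell_s\|>\frac{\sqrt n}{(\log n)^{1+\ep}},\,\om\Bigr)\longrightarrow1\qquad\text{as }n\to\infty.
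\]
\item[(b)] There are $\ep,C>0$, depending on $s$, such that for infinitely many $n$,
\[
 \inf_{u:R_n\to\R}\ \mu_{n,s}\circ\P\bigl(\|h-u\|>\ep n\bigr)\ge e^{-Cn}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The comparison with \cite[Theorem~8]{Kri21} requires three comments.

First, the martingale in \cite{Kri21} starts at the annealed mean, which is a permitted choice of $u$ above. The notation in the statement there can also be read as the quenched mean. Our theorems do not cover that centering, but Appendix~\ref{app_q} excludes a volume-order annealed bound for it as well. We do not address volume-order concentration for a fixed potential, such as $\om=0$.

Second, the printed bound is $2|R_n|e^{-nc^2/A}$ for deviations of size $c\sqrt n$. The factor $n$ in this exponent comes from a slip in the last step of the proof: the path length bound $l_v\le An/2$ gives only $c^2n/l_v\ge2c^2/A$. Removing the factor leads to the form \eqref{e_azuma}. With the annealed centering, Theorem~\ref{thm_tail} shows that the printed version is false.

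Third, we neither use nor assert \eqref{e_azuma}. The proof of \cite[Lemma~13]{Kri21} applies an annealed comparison after conditioning on some heights, and that conditioning changes the law of $\om$. Our lower bounds are independent of this issue.
\end{remark}

The proofs proceed through several intermediate results. Lemmas~\ref{lem_mono}--\ref{lem_caps} lead to Proposition~\ref{p_resp}, which holds for every bounded potential and is the core of the argument. Randomness enters in Proposition~\ref{p_box}. We fix $\eta\in(0,\frac12)$ and work with slopes in
\[
 S_\eta:=\{s:\eta\le|s|_\infty\le1-\eta\}.
\]

We begin with a version of the usual monotonicity that allows for a ceiling. A set $A\subset M(B)$ is \emph{decreasing} if it contains every height function lying below one of its members.

\begin{lemma}[cf.\ {\cite[Lemma~18]{CEP96}} and {\cite[Lemma~10]{Kri21}}]\label{lem_mono}
Fix a potential $w$, a box $B$, and boundary values $g'\le g$. If $A,A'\subset M(B)$ are decreasing and $\mu_{B,g'}(A')>0$, then
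\[
 \mu_{B,g'}(A\mid A')\ge\mu_{B,g}(A).
\]
In particular, $\mu_{B,g}$ stochastically dominates $\mu_{B,g'}$.
\end{lemma}

\begin{proof}
For $h,h'\in M(B)$, the difference $h-h'$ is even and changes by at most $2$ along an edge. So it cannot be positive at one end and negative at the other. On each edge, the pair $(h\vee h',h\wedge h')$ therefore equals $(h,h')$ or $(h',h)$. It follows that $M(B)$ is a distributive lattice, and that the weights $Z(h):=\exp H_B(h,w)$ satisfy $Z(h)Z(h')=Z(h\vee h')Z(h\wedge h')$.

For such weights, the four functions theorem \cite{AD78} states that
\[
 Z(U)Z(V)\le Z(U\vee V)Z(U\wedge V)
\]
for all finite sets $U,V$. Here $Z(U)$ is the total weight of $U$, and $U\vee V$ and $U\wedge V$ are the sets of pairwise maxima and minima. Take $U=M(B;g')\cap A'$ and $V=M(B;g)\cap A$. Then $U\vee V\subset M(B;g)$ and $U\wedge V\subset M(B;g')\cap A\cap A'$, which gives the claim.
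\end{proof}

For even $N$, the largest element of $M(D_N;0)$ is the pyramid $\Lambda(x):=N-|x|_1$. A force of order $1/N$ lifts the surface close to its apex.

\begin{lemma}\label{lem_lift}
For every $K>0$ there is $F=F(m,K,\eta)>0$ such that, for every even $N\ge8/\eta$ and every potential $\zeta$ with $\sup_k|\zeta_k|\le K$,
\[
 \mu_{D_N,0}\Bigl(h(0)<(1-\tfrac\eta2)N,\ \zeta+\tfrac FN\iota\Bigr)<e^{-N^m}.
\]
\end{lemma}

\begin{proof}
If $h(0)<(1-\eta/2)N$, then $\Lambda(x)-h(x)\ge\eta N/2-2|x|_1$. This is at least $\eta N/4$ on the set $\{|x|_1\le\eta N/8\}$, which contains at least $cN^m$ edges. Since $h\le\Lambda$ everywhere,
\[
 H_{D_N}\bigl(\Lambda,\zeta+\tfrac FN\iota\bigr)-H_{D_N}\bigl(h,\zeta+\tfrac FN\iota\bigr)\ge(cF-C)N^m,
\]
where $c,C>0$ depend only on $m,K,\eta$. The set $M(D_N;0)$ has at most $2^{\#D_N}\le e^{CN^m}$ elements, so any large enough $F$ works.
\end{proof}

Next we need a geometric fact. Fix parameters $r,t>0$. For $\phi:D_N\to\R$ and $s\in\R^m$, define
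\[
 \phi^*(s):=\max_{D_N}(\phi-\ell_s),\qquad
 \Cp(\phi,s):=\{x\in D_N:\phi(x)-\ell_s(x)\ge\phi^*(s)-4t\}.
\]
We call $s$ \emph{wide} for $\phi$ if $\Cp(\phi,s)$ has $\ell^\infty$-diameter greater than $r/2$.

\begin{lemma}\label{lem_caps}
Suppose that $\rho:=18t/r\le1$. For every $\phi$ and every $s_0\in\R^m$, the set $(s_0+\rho\Z^m)\cap[-1,1]^m$ contains at most $C_m\rho^{-m}Nt/r^2$ wide slopes. The constant $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
If $s$ is wide, then there are $x,y\in\Cp(\phi,s)$ and a coordinate $i$ with $y_i-x_i>r/2$. Testing $\phi^*(s+\rho e_i)$ with $x$ and $\phi^*(s-\rho e_i)$ with $y$ gives
\begin{equation}\label{e_second}
 \phi^*(s+\rho e_i)+\phi^*(s-\rho e_i)-2\phi^*(s)\ge\rho(y_i-x_i)-8t\ge t.
\end{equation}
The function $\phi^*$ is convex, and it is $N$-Lipschitz in each coordinate. Along a grid line in direction $e_i$, its second differences are thus nonnegative and sum to at most $2N\rho$. Hence \eqref{e_second} holds at no more than $2N\rho/t$ points of the line. At most $(3/\rho)^{m-1}$ grid lines in each direction meet the cube. The number of wide slopes is therefore at most $2m3^{m-1}\rho^{-m}N\rho^2/t$, and $\rho^2/t=324t/r^2$.
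\end{proof}

We can now show that, at most slopes, a force of order $1/N$ pushes the surface in some box of size $r$ out of any tube much narrower than $r^2/N$. Suppose that $r$ is an integer, $N$ is an even integer, and
\begin{equation}\label{e_par}
 r\ge16/\eta,\qquad 2\le t\le r/18,\qquad N\ge5mr/\eta.
\end{equation}
Set
\begin{equation}\label{e_dq}
 d:=2\lfloor\eta r/8\rfloor\in[\eta r/8,\eta r/4],\qquad
 q:=\exp\bigl(-t^{m+1}N^{m-1}/r^m\bigr).
\end{equation}

\begin{proposition}[Response to a weak force]\label{p_resp}
Assume \eqref{e_par}. Let $\sup_k|\zeta_k|\le K$, and let $F$ be as in Lemma~\ref{lem_lift}. Then the set
\[
 G(\zeta):=\Bigl\{s\in S_\eta:T_{r,t}\bigl(\tau_a\zeta+\tfrac FN\iota,\,s\bigr)>q\ \text{ for all }a\in d\Z\Bigr\}
\]
has Lebesgue measure at most $C_mNt/r^2$.
\end{proposition}

\begin{proof}
Let $w:=\zeta+\frac FN\iota$ and $\nu:=\mu_{D_N,0}(\cdot,w)$. Call $\phi:D_N\to\R$ a \emph{ceiling} if $\phi\le\Lambda$ and $\nu(h\le\phi)\ge e^{-N^m}$.

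\emph{Step 1: caps stay away from the boundary.} Let $\phi$ be a ceiling and $s\in S_\eta$. Lemma~\ref{lem_lift} forces $\phi(0)\ge(1-\eta/2)N$. On the other hand, $\phi(x)-\ell_s(x)\le N-\eta|x|_1$. Therefore
\begin{equation}\label{e_ceil}
 (1-\tfrac\eta2)N\le\phi^*(s)\le N,\qquad
 \Cp(\phi,s)\subset\bigl\{|x|_1\le\tfrac N2+\tfrac{4t}\eta\bigr\}.
\end{equation}

\emph{Step 2: cutting off one cap.} Let $\phi$ be a ceiling, and suppose that $s\in G(\zeta)$ is not wide for $\phi$. Put $b:=\phi^*(s)$ and $\phi':=\phi\wedge(\ell_s+b-t)$. We claim that
\begin{equation}\label{e_cut}
 \nu(h\le\phi')\ge q\,\nu(h\le\phi).
\end{equation}

We first place a box around the cap. Choose $x_0\in\Cp(\phi,s)$, an even vertex $z_0$ with $|z_0-x_0|_\infty\le1$, and a coordinate $i$ with $|s_i|\ge\eta$. Let $z$ run through the even vertices $z_0+2je_i$ with $0\le j\le\lceil r/8\rceil$. The number $s\cdot z+b-2t$ then moves in steps of size at most $2$, over a total distance of at least $\eta r/4\ge d$. So for one such $z$ it lies in $[a,a+2]$ for some $a\in d\Z$. Since $t\ge2$, the plane $L(x):=a+s\cdot(x-z)$ satisfies
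\[
 \ell_s+b-3t\le L\le\ell_s+b-2t.
\]
Let $B:=z+R_r$. We have $|z-x_0|_\infty\le r/4+3<r/2$, and $s$ is not wide, so $\Cp(\phi,s)\subset B\setminus\partial B$. By \eqref{e_ceil} and \eqref{e_par}, every $x\in B$ has $|x|_1\le N/2+4t/\eta+2mr\le N$. Thus $B\subset D_N$.

Both $z$ and $a$ are even, and $\tau_aw$ differs from $\tau_a\zeta+\frac FN\iota$ by a constant. Since $s\in G(\zeta)$, there are boundary values $g$ on $\partial B$ with
\[
 \mu_{B,g}\bigl(\|h-L\|\le t,\,w\bigr)>q.
\]
This probability is positive, and $\partial B$ avoids the cap. Hence
\[
 g\ge L-t\ge\ell_s+b-4t>\phi\qquad\text{on }\partial B.
\]
Now condition $\nu$ on the event $\{h\le\phi\}$ and on the values of $h$ off $B\setminus\partial B$. The conditional law in $B$ is $\mu_{B,g'}(\,\cdot\mid h\le\phi)$ for some $g'\le g$. By Lemma~\ref{lem_mono}, with conditional probability at least $q$ we have $h\le L+t\le\ell_s+b-t$ on $B$. Outside $B$ we have $h\le\phi<\ell_s+b-4t$ in any case. This proves \eqref{e_cut}.

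\emph{Step 3: cutting until no cap can be cut.} Let $\rho:=18t/r$. Fix $s_0\in[0,\rho)^m$ and put $\Sigma:=G(\zeta)\cap(s_0+\rho\Z^m)$, so that $\#\Sigma\le(3/\rho)^m\le(r/t)^m$. Start with $\phi_0:=\Lambda$. As long as some $s\in\Sigma$ is not wide for $\phi_j$, let $\phi_{j+1}$ be the result of the cut in Step~2 at such a slope.

We check by induction that $\phi_j$ is a ceiling with $\nu(h\le\phi_j)\ge q^j$. This is clear for $j=0$. Suppose that it holds for $j$, and that another cut is made. Each cut lowers $\sum_{s\in\Sigma}\phi^*(s)$ by at least $t$. So \eqref{e_ceil} gives $jt\le\#\Sigma\cdot N/4$, and hence
\[
 j+1\le\#\Sigma\cdot N/t\le Nr^m/t^{m+1}.
\]
By \eqref{e_cut} and the definition of $q$, we get $\nu(h\le\phi_{j+1})\ge q^{j+1}\ge e^{-N^m}$. This completes the induction, and it also shows that the process stops.

When it stops, every slope in $\Sigma$ is wide for the final ceiling. Lemma~\ref{lem_caps} gives $\#\Sigma\le C_m\rho^{-m}Nt/r^2$. The integral of $\#\Sigma$ over $s_0\in[0,\rho)^m$ equals $\Leb(G(\zeta))$, and the proposition follows.
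\end{proof}

From here on Assumption~\ref{a_om} is in force, and $c,C>0$ may depend on $m$, $\psi$ and $\eta$. We want the random potential to imitate the force. A translate of a compactly supported law is not absolutely continuous with respect to it, so we first shrink the law slightly. The next lemma is proved in Appendix~\ref{app_shift}.

\begin{lemma}\label{lem_shift}
For $0<\lambda\le1/(4\kappa)$ there is a probability density $p_\lambda$ such that, for all $|v|\le\lambda$, we have $p_\lambda(\cdot-v)\le4\psi^2$ and
\[
 \int_{\{\psi>0\}}\frac{p_\lambda(y-v)^2}{\psi(y)^2}\,dy\le1+144\kappa^2\lambda^2.
\]
\end{lemma}

\begin{proposition}\label{p_box}
Let $r\ge C$ be an integer, let $2\le t\le r/18$, and let $N\ge Cr$ be even. Define $q$ by \eqref{e_dq}. For all $s\in S_\eta$ outside a set of measure at most $CNt/r^2$,
\[
 \P\bigl(T_{r,t}(\om,s)\le q\bigr)\ge c\,e^{-Cr^3/N^2}.
\]
\end{proposition}

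\begin{proof}
Choose $K$ so that $\psi$ is supported in $[-K,K]$, take $F$ from Lemma~\ref{lem_lift}, and put $\lambda:=(m+2)rF/N$. If $C$ is large enough, then \eqref{e_par} holds and $\lambda\le1/(4\kappa)$. Let $J:=\lceil8(2m+5)/\eta\rceil$, so that $Jd\ge\#W_r$.

Let $\zeta$ be a random potential of period $Jd$, whose values in one period are i.i.d.\ with density $p_\lambda$. It is bounded by $K$. The window $W_r$ is no longer than a period. So the restriction of $\tau_a\zeta+\frac FN\iota$ to $W_r$ has the same law $\Q$ for every $a$. Under $\Q$ the coordinates are independent, with densities $p_\lambda(\cdot-Fk/N)$ for $k\in W_r$.

Regard $A_s:=\{T_{r,t}(\cdot,s)\le q\}$ as a subset of $\R^{W_r}$. By periodicity, the definition of $G(\zeta)$ involves only $J$ distinct shifts. A union bound shows that $s\in G(\zeta)$ with probability at least $1-J\,\Q(A_s)$. Let
\[
 X:=\{s\in S_\eta:\Q(A_s)<1/(2J)\}.
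\]
By Fubini's theorem, $\frac12\Leb(X)$ is at most the expectation of $\Leb(G(\zeta))$. Proposition~\ref{p_resp} therefore gives $\Leb(X)\le2C_mNt/r^2$.

For $s\in S_\eta\setminus X$, the Cauchy--Schwarz inequality and Lemma~\ref{lem_shift} yield
\[
 \frac1{4J^2}\le\Q(A_s)^2\le\P(A_s)\,(1+144\kappa^2\lambda^2)^{\#W_r}\le\P(A_s)\,e^{Cr^3/N^2}.\qedhere
\]
\end{proof}

So far we have measured the distance from a plane. To pass to an arbitrary centering, we show by a reflection that the surface cannot concentrate around any other profile.

\begin{lemma}\label{lem_center}
Let $s\in[-1,1]^m$, $t>0$ and $u:R_n\to\R$. If $\mu_{n,s}\circ\P(\|h-u\|\le t)>\frac12$, then $\|u-\ell_s\|\le3t+4$.
\end{lemma}

\begin{proof}
Let $u-\ell_s$ attain its maximum $\Delta$ at $x_0$. Let $b$ be the smallest even integer with $b\ge2\ell_s(x_0)+\Delta+t$. The potential $\om'_k:=\om_{b-1-k}$ has the same law as $\om$. Given $\om$, sample $h$ from $\mu_{n,s}(\cdot,\om)$ and $h'$ from $\mu_{n,s}(\cdot,\om')$. Then
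\[
 \tilde h(x):=b-h'(2x_0-x)
\]
is a sample of the model on $2x_0-R_n$ with the \emph{same} potential $\om$ as $h$.

Let $B:=R_n\cap(2x_0-R_n)$, a box centered at $x_0$. We couple the samples as follows. First draw them independently given $\om$. If $h\le\tilde h$ on $\partial B$, redraw both inside $B$ from a monotone coupling, which exists by Lemma~\ref{lem_mono}. By the Markov property this preserves the two marginal laws. In the resulting coupling, $h\le\tilde h$ on $\partial B$ implies $h(x_0)\le\tilde h(x_0)$.

By hypothesis, with positive probability both $h$ and $h'$ are within $t$ of $u$. Consider such an outcome. For $x\in\partial B$, one of the points $x$ and $2x_0-x$ lies in $\partial R_n$, where the heights are at most $\ell_s$. At the other point they are at most $\ell_s+\Delta+t$. Hence $h(x)+h'(2x_0-x)\le b$, which says that $h\le\tilde h$ on $\partial B$. It follows that
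\[
 2\bigl(\ell_s(x_0)+\Delta-t\bigr)\le h(x_0)+h'(x_0)\le b\le2\ell_s(x_0)+\Delta+t+2,
\]
so $\Delta\le3t+2$. The same argument with the inequalities reversed, using $g_s\ge\ell_s-2$ in place of $g_s\le\ell_s$, gives $\max(\ell_s-u)\le3t+4$.
\end{proof}

The last intermediate result applies Proposition~\ref{p_box} in many boxes at once.

\begin{lemma}\label{lem_many}
Let $r\ge C$ be an integer and let $1\le t\le\sqrt r$. There is a set of measure at most $Ct/\sqrt r$ such that, for all $s\in S_\eta$ outside this set and all $n\ge Cr$,
\[
 \P\biggl(T_{n,t}(\om,s)>\exp\Bigl(-c\Bigl(\frac t{\sqrt r}\Bigr)^{m+1}\frac{n^m}r\Bigr)\biggr)\le e^{-cn/r}.
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{p_box} with $2t$ in place of $t$ and with an even $N\in[r^{3/2},2r^{3/2}]$. Outside a set of slopes of measure at most $Ct/\sqrt r$, it gives
\begin{equation}\label{e_one}
 \P\bigl(T_{r,2t}(\om,s)\le q_0\bigr)\ge c,\qquad
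 q_0:=\exp\bigl(-(t/\sqrt r)^{m+1}r^{m-1}\bigr).
\end{equation}
Fix such a slope, and relabel the coordinates so that $|s_1|\ge\eta$.

Consider all $a\in(2m+6)r\Z$ with $|a|\le\eta n/4$, and all $y\in(4r\Z)^{m-1}$ with $|y|_1\le\eta n/4$. There are at least $cn/r$ values of $a$ and at least $c(n/r)^{m-1}$ values of $y$. For each pair, choose an even integer $z_1$ such that $z:=(z_1,y)$ satisfies $|s\cdot z-a|\le1$. Then $|z_1|\le n/2+1/\eta$, so the boxes $z+R_r$ lie in $R_n$. They are disjoint: this is clear for different $y$, and for equal $y$ the values of $z_1$ differ by at least $(2m+6)r-2$.

If $\|h-\ell_s\|\le t$ on $R_n$, then $|h(z+x)-a-\ell_s(x)|\le2t$ for all $x\in R_r$. So the Markov property gives
\[
 T_{n,t}(\om,s)\le\prod_{a}\prod_yT_{r,2t}(\tau_a\om,s).
\]
The windows $a+W_r$ are disjoint, so the events $\{T_{r,2t}(\tau_a\om,s)\le q_0\}$ are independent. By \eqref{e_one} and Hoeffding's inequality, at least $cn/r$ of them occur, except with probability at most $e^{-cn/r}$. In that case the product is at most $q_0^{c(n/r)^m}$.
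\end{proof}

We can now prove the main results. In both theorems we choose $\eta$ so that $\Leb([-1,1]^m\setminus S_\eta)\le\delta/2$, and include this set in $X$.

\begin{proof}[Proof of Theorem~\ref{thm_tail}]
The probability is nonincreasing in $t$, so after adjusting the constants we may assume $t\ge\sqrt n$. Let $\theta>0$ be small. Apply Proposition~\ref{p_box} with $r=n$, with $8t$ in place of $t$, and with an even $N\in[\theta n^2/t,2\theta n^2/t]$. The exceptional set has measure at most $16C\theta$, and we fix $\theta$ so that this is at most $\delta/2$. The hypotheses of the proposition hold once $n$ is large and $t/n$ is small. Moreover,
\[
 \log(1/q)\ge\theta^{m-1}t^2n^{m-2}\ge\theta^{m-1},\qquad
 \frac{r^3}{N^2}\le\frac{t^2}{\theta^2n}.
\]
For the remaining slopes we conclude that
\[
 \mu_{n,s}\circ\P\bigl(\|h-\ell_s\|>8t\bigr)\ge(1-q)\,\P\bigl(T_{n,8t}(\om,s)\le q\bigr)\ge ce^{-Ct^2/n}.
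\]
Now let $u$ be given. If $\|u-\ell_s\|\le7t$, then the event on the left implies $\|h-u\|>t$. Otherwise $\|u-\ell_s\|>3t+4$, and Lemma~\ref{lem_center} gives $\mu_{n,s}\circ\P(\|h-u\|>t)\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_tube}]
Apply Lemma~\ref{lem_many} with $r=\lceil C_1t^2\rceil$, where $C_1$ is so large that the lemma applies and its exceptional set has measure at most $\delta/2$. The annealed bound follows by taking expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_ae}]
For (a), fix $\eta$ and $\ep$. For large $j$, apply Lemma~\ref{lem_many} with
\[
 n_j=2^j,\qquad r_j=\lceil2^jj^{-\ep/2}\rceil,\qquad t_j=\sqrt{r_j}\,j^{-1-\ep/2}.
\]
The measures $Ct_j/\sqrt{r_j}$ and the probabilities $e^{-cn_j/r_j}$ are both summable. Apply the Borel--Cantelli lemma first to $s$ and then to $\om$. For almost every $s\in S_\eta$, almost surely, for all large $j$,
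\[
 T_{n_j,t_j}(\om,s)\le\exp\bigl(-c\,j^{-(1+\ep/2)(m+1)}\,2^{j(m-1)}\bigr).
\]
The right side tends to $0$ because $m\ge2$. For large $j$ and $n_j\le n<n_{j+1}$ we have $\sqrt n/(\log n)^{1+\ep}\le t_j$. The monotonicity of $T$ in its two indices then gives the limit in (a). Finally, let $\eta$ and $\ep$ tend to $0$ along sequences.

For (b), apply Theorem~\ref{thm_tail} with $t=cn$. By Fatou's lemma, the slopes that are exceptional for all but finitely many $n$ form a set of measure at most $\delta$. Every other slope satisfies (b), and $\delta$ is arbitrary.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem_shift}}\label{app_shift}

Let $\chi(y):=\min_{|y'-y|\le\lambda}\psi(y')$. For $|v|\le\lambda$, the interval $[y-v-\lambda,y-v+\lambda]$ contains $y$. Hence
\[
 0\le\psi(y)-\chi(y-v)\le\int_{y-v-\lambda}^{y-v+\lambda}|\psi'|.
\]
Young's convolution inequality gives $\|\psi-\chi(\cdot-v)\|_{L^2}\le2\kappa\lambda\le\frac12$. In particular $\gamma:=\|\chi\|_{L^2}$ lies in $[1-2\kappa\lambda,1]$.

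Define $p_\lambda:=\chi^2/\gamma^2$ and $\xi:=\chi(\cdot-v)/\gamma$. Then $p_\lambda(\cdot-v)=\xi^2$ and $\xi\le2\psi$. Also $\|\xi-\psi\|_{L^2}\le(1-\gamma)+2\kappa\lambda\le4\kappa\lambda$. Both $\xi^2$ and $\psi^2$ are probability densities on $\{\psi>0\}$, so
\[
 \int\frac{\xi^4}{\psi^2}-1=\int\frac{(\xi+\psi)^2(\xi-\psi)^2}{\psi^2}\le9\,\|\xi-\psi\|_{L^2}^2\le144\kappa^2\lambda^2,
\]
where the integrals are over that set. \hfill\qed

\section{Centering at the quenched mean}\label{app_q}

The following elementary bound applies to centerings that depend on $\om$. It is much cruder than Theorem~\ref{thm_tail}, but it suffices to exclude an exponent of order $n^m$ for $m\ge2$.

\begin{proposition}
Under Assumption~\ref{a_om} there are $\ep,C>0$ such that, for every even $n\ge C$ and every measurable family of functions $u_\om:D_n\to\R$,
\[
 \E\Bigl[\mu_{D_n,0}\bigl(\|h-u_\om\|>\ep n,\,\om\bigr)\Bigr]\ge e^{-Cn\log n}.
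\]
\end{proposition}

\begin{proof}
Choose $\alpha<\beta$ with $\psi(\alpha),\psi(\beta)>0$. Let $0<\ep<1/10$ and $b:=\lceil\ep n\rceil$. Define $w_k:=\alpha$ for $-b\le k<b$ and $w_k:=\beta$ otherwise. The measure $\nu:=\mu_{D_n,0}(\cdot,w)$ is invariant under $h\mapsto-h$.

Map each $h\in M(D_n;0)$ with $\|h\|\le b$ to $\hat h(x):=(h(x)+2b)\wedge(n-|x|_1)$, which also lies in $M(D_n;0)$. On $D_{n-3b}$ we have $\hat h=h+2b\ge b$. For large $n$, the map therefore increases the Hamiltonian by at least $cn^m$. Each image has at most $2^{\#(D_n\setminus D_{n-3b})}\le e^{C\ep n^m}$ preimages. Here $c$ and $C$ do not depend on $\ep$. So for small $\ep$ and large $n$ we have $\nu(\|h\|\le b)\le\frac12$.

For any $u$ we have $\|h-u\|+\|-h-u\|\ge2\|h\|$. By symmetry, $\nu(\|h-u\|>b)\ge\frac14$.

Since $\psi$ is continuous, the event that $|\om_k-w_k|\le n^{-m}$ for all $-n\le k<n$ has probability at least $(cn^{-m})^{2n}$. On this event the Hamiltonians for $\om$ and $w$ differ by a bounded amount, so $\mu_{D_n,0}(\cdot,\om)\ge c\nu$. Taking $u=u_\om$ finishes the proof.
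\end{proof}

\begin{thebibliography}{DHLRR22}

\bibitem[AD78]{AD78} R.~Ahlswede and D.~E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw. Gebiete}, 43:183--185, 1978.

\bibitem[AGP26]{AGP26} A.~Adhikari, R.~Gheissari, and R.~Peled. On the rigidity of sloped height functions in $d\ge3$ and non-crossing surfaces. arXiv:2609.01499, 2026.

\bibitem[AS14]{AS14} S.~N. Armstrong and C.~K. Smart. Quantitative stochastic homogenization of elliptic equations in nondivergence form. \emph{Arch. Ration. Mech. Anal.}, 214, 2014.

\bibitem[AW90]{AW90} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Commun. Math. Phys.}, 130, 1990.

\bibitem[CEP96]{CEP96} H.~Cohn, N.~Elkies, and J.~Propp. Local statistics for random domino tilings of the Aztec diamond. \emph{Duke Math. J.}, 85:117--166, 1996.

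\bibitem[Cha19]{Cha19} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.}, 47, 2019.

\bibitem[CMT12]{CMT12} P.~Caputo, F.~Martinelli, and F.~L. Toninelli. Mixing times of monotone surfaces and SOS interfaces: a mean curvature approach. \emph{Commun. Math. Phys.}, 311, 2012.

\bibitem[DEHP24]{DEHP24} B.~Dembin, D.~Elboim, D.~Hadas, and R.~Peled. Minimal surfaces in random environment. arXiv:2401.06768, 2024.

\bibitem[DHLRR22]{DHLRR22} H.~Duminil-Copin, M.~Harel, B.~Laslier, A.~Raoufi, and G.~Ray. Logarithmic variance for the height function of square-ice. \emph{Commun. Math. Phys.}, 396, 2022.

\bibitem[DHP23]{DHP23} P.~Dario, M.~Harel, and R.~Peled. Random-field random surfaces. \emph{Probab. Theory Relat. Fields}, 186, 2023.

\bibitem[KMT21]{KMT21} A.~Krieger, G.~Menz, and M.~Tassy. Homogenization of the variational principle for discrete random maps. arXiv:1710.11330, 2021.

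\bibitem[Kri21]{Kri21} A.~Krieger. The concentration inequality for a discrete height function model perturbed by random potential. arXiv:2111.05907, 2021.

\bibitem[LT20]{LT20} P.~Lammers and M.~Tassy. Macroscopic behavior of Lipschitz random surfaces. arXiv:2004.15025, 2020.

\bibitem[OS25]{OS25} S.~Ott and F.~Schweiger. Quantitative delocalization for solid-on-solid models at high temperature and arbitrary tilt. arXiv:2505.16804, 2025.

\bibitem[Pel17]{Pel17} R.~Peled. High-dimensional Lipschitz functions are typically flat. \emph{Ann. Probab.}, 45:1351--1447, 2017.

\bibitem[She05]{She05} S.~Sheffield. \emph{Random Surfaces}. Ast\'erisque 304, 2005.

\end{thebibliography}

\end{document}
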